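# Superlinear Lower Bounds on the Planted Partition Model for Subquadratic Memory and Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the planted bisection model, the $n$ nodes of a graph are divided into two equal classes. Two nodes are joined with probability $p$ if they are in the same class, and with probability $r<p$ otherwise. We consider dense graphs, with $1/4\le r<p\le 3/4$. When $p-r$ is a large constant times $n^{-1/2}$, the classes can be found approximately by storing the whole graph, or by reading it $O(\log n)$ times.

We show that in this range no order of reading the input achieves both linear time and small memory, unless the order itself depends heavily on the graph. Consider an algorithm with $n^{2-\delta}$ bits of memory that probes single entries of the adjacency matrix, in any order and with any repetitions. Suppose that, once its random bits are fixed, it has at most $2^{n^{1-\delta}}$ possible probe sequences. If $p-r=O(n^{-1/2})$, then it needs $\Omega(n^2\sqrt{\log n/\log\log n})$ probes to do better than a random guess. An algorithm with the same memory that reads adjacency lists in adaptively chosen batches of $n$ lists needs $\Omega(\sqrt{\log n/\log\log n})$ batches. The bounds are unconditional and allow unlimited computation between probes.

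## 1 Introduction

The graph bisection problem asks for a division of the nodes of a graph into two halves with as few crossing edges as possible. Heuristics for it are often judged on the planted bisection model, and on the planted $l$-partition model, which has $l$ equal classes.

The classical heuristics keep little more than a partition in memory, and they visit the nodes in random order. Jerrum and Sorkin [18] showed that the Metropolis algorithm succeeds if $p-r\ge n^{-1/6+\delta}$. Condon and Karp [12] gave a successive augmentation algorithm that runs in linear time and succeeds if $p-r\ge n^{-1/2+\delta}$. Carson and Impagliazzo [9] replaced $n^{\delta}$ by a power of $\log n$ for hill-climbing.

The limits of the model itself are now known. In the dense case, exact recovery becomes possible when $p-r$ has order $\sqrt{\log n/n}$ [20], and recovery better than chance when it has order $n^{-1/2}$ [13]. If $p-r$ is a large constant times $n^{-1/2}$, the power method finds a good partition with $n\,\mathrm{polylog}\,n$ bits of memory. It reads the graph $\Theta(\log n)$ times, because its starting vector has only a tiny correlation with the classes. Could a linear-time algorithm with small memory cover this range too, perhaps by choosing its schedule of visits more cleverly?

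In this paper we prove that it cannot, if the schedule is independent of the graph or depends on it through at most $n^{1-\delta}$ bits. Memory may be as large as $n^{2-\delta}$ bits. The schedule may be any sequence of single entries of the adjacency matrix. It need not respect rows or consist of passes. It follows that any linear-time algorithm of this kind needs $p-r$ to exceed $n^{-1/2}$ by a power of $\log n$.

The main difficulty is that an entry may be read many times, each time in different company. An algorithm can, for example, mask what it knows with parities of entries that it will read again later. Its memory then appears to contain nothing about the classes until the mask is removed. So the information in memory is not a usable measure of progress.

We cut the computation into phases and each phase into stages. We then consider observers who see the memory at the end of every stage, together with a small part of the input, called a *view*. A view contains everything read in the last phase and in a few earlier stages. Progress is the largest amount that the memory contents tell any one of these observers.

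The entries outside a view fall into *atoms*, according to the stages that have read them. The constraint that the computation places on an atom is known to an observer from the previous phase. By induction that observer knows little about the classes. We deduce that the noise in the atom still looks random in the directions that matter. Adding up over the atoms bounds the progress made in one phase.

Section 3 states the main result and Section 4 proves it. Section 5 treats algorithms that choose batches of nodes adaptively. Our bound is below the $O(n^2\log n)$ probes of the power method, and it does not cover fully adaptive algorithms. Section 6 discusses these two gaps.

## 2 Related Work

Streaming algorithms for the planted partition model were given by Tsourakakis [23] and by Yun, Lelarge and Proutiere [24].

Lower bounds on memory are known for tensor PCA [14], for planted bicliques and related problems [16], and for learning parities [19]. These allow several passes, but the data must arrive in the same order in every pass. Garg, He and Papakonstantinou [17] study minimum bisection and correlation clustering when entries are sampled at random with repetition. Their bounds improve on the query complexity when the memory is below about $\sqrt n$ bits. We know of no published superlinear bound for planted bisection that allows more than $n$ bits of memory and an arbitrary order of rereading.

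Simchowitz, El Alaoui and Recht [21] proved that $\Omega(\log n)$ matrix-vector products are needed to find a planted eigenvector. Like them, we show that information grows by a limited factor in each step. Our algorithms, however, may compute arbitrary functions of what they read.

Superlinear time-space tradeoffs for explicit functions are known for oblivious branching programs [2, 4] and for general ones [1, 7]. We borrow from this work the division into stages and the grouping of variables by the stages that read them. The remaining steps of those arguments do not seem to apply here. They typically fix most of the input, or bound all large rectangles or cylinder intersections. In our problem most of the input already reveals the answer, and a guessed answer can be checked in one pass.

Our treatment of a single view uses a spectral gap theorem of Anari et al. [3], the Gaussian decomposition of Bauerschmidt and Bodineau [6], and the stochastic localization method of [15, 11].

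## 3 Model and Results

We represent the planted bisection by a uniformly random $x\in\{\pm1\}^n$ with zero sum.

An *algorithm with $S$ bits of memory and $T$ probes* takes $T$ steps. In each step it chooses a pair of nodes, learns whether the pair is an edge, and moves to a new state in $\{0,1\}^S$. The pair is an arbitrary function of the current state, the step number and a random string. The new state is an arbitrary function of these and of the bit just read. The random string is not charged to memory. Together with the final state, it determines an output $\hat x\in\{\pm1\}^n$.

The algorithm has *$A$ address bits* if, for each random string, the sequence of probed pairs takes at most $2^A$ values as the graph varies.

The case $A=0$ includes the power method and belief propagation, under any fixed or random schedule. It also includes the bisection algorithm of [12], hill-climbing and the Metropolis algorithm, when each step reads the adjacency lists of nodes chosen at random.

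Positive $A$ allows fully adaptive access to large pages. Suppose that there are polynomially many pages, each an arbitrary list of $n^{1+\delta}$ pairs, and that a pair may occur on many pages. An algorithm that reads whole pages and makes at most $n^2\log n$ probes has $A=O(n^{1-\delta}\log^2n)$.

We write $\log$ for the logarithm to base 2. We assume that $S\ge n$, and put
$$L=\min\{\log(n^2/S),\ \log(n/A)\},$$
where the second term is omitted if $A=0$.

**Theorem 1** *There is an absolute constant $c$ with the following property. Let $1/4\le r<p\le3/4$ and $\lambda\ge\max\{2,\,4n(p-r)^2\}$. Suppose that an algorithm has $S$ bits of memory, $A$ address bits and $T$ probes, where*
$$L\ge\lambda^c\qquad\text{and}\qquad T\le\lambda^{-c}\,n^2\sqrt{L/\log L}.$$
*Then with probability at least $1-2^{-L/20}$ its output satisfies $|\langle x,\hat x\rangle|\le2^{-L/20}n$.*

In particular, if $p-r=O(n^{-1/2})$, then no algorithm with $T=O(n^2)$, $S=o(n^2)$ and $A=o(n)$ does better than chance.

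Call a partition into $l$ groups *uncorrelated* with the planted classes if, within every group, the numbers of nodes from any two classes differ by $o(n)$.

**Corollary 2** *Fix $\delta>0$ and $l\ge2$. Let $1/4\le r<p\le3/4$, $S\le n^{2-\delta}$ and $A\le n^{1-\delta}$. Suppose that either*

*(a) $p-r=O(n^{-1/2})$ and $T=o(n^2\sqrt{\log n/\log\log n})$, or*

*(b) $p-r\le(\log n)^{1/(7c)}n^{-1/2}$ and $T=O(n^2)$.*

*Then on the planted $l$-partition model, with probability $1-o(1)$, the output is uncorrelated with the classes. If also $l=2$ and $\sqrt n(p-r)$ exceeds a suitable absolute constant, then with probability $1-o(1)$ the output is not a minimum bisection.*

**Proof** For $l=2$ the first assertion follows directly from Theorem 1.

For larger $l$, take a planted bisection on $2n/l$ nodes. Use the random string to place these nodes at random among $n$ nodes, and to generate the other $l-2$ classes and all edges that meet them. Run the algorithm, and let $\hat x$ indicate membership in one chosen output group. Theorem 1 applies to this simulation. Now take a union bound over groups and pairs of classes.

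For the last assertion, write the adjacency matrix as $\frac{p+r}2\mathbf 1\mathbf 1^{\top}+\frac{p-r}2xx^{\top}-pI+N$. With probability $1-o(1)$, $\|N\|=O(\sqrt n)$. A minimum bisection $y$ maximizes the associated quadratic form among balanced sign vectors. Comparing it with $x$ gives $(p-r)(n^2-\langle x,y\rangle^2)=O(n^{3/2})$. Hence $|\langle x,y\rangle|\ge n/2$ when the constant is large. □

## 4 Analysis

We establish the following facts in turn. The input may be taken to be Gaussian, with independent labels (Section 4.1). After defining views and atoms (Section 4.2), we show that a view by itself leaves the labels almost unpredictable (Section 4.3). If all observers of one phase know little, then each atom of the next phase looks like fresh noise (Section 4.4). In that case all observers of the next phase know little (Section 4.5).

We write $\mathrm{KL}$ for relative entropy in nats, and $\mathcal W_1,\mathcal W_2$ for Wasserstein distances. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We use the following three results.

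**Theorem 3 (Talagrand [22])** *If $\gamma$ is a standard Gaussian measure, then $\mathcal W_2(\rho,\gamma)^2\le2\,\mathrm{KL}(\rho\|\gamma)$ for every probability measure $\rho$.*

**Theorem 4 (Anari et al. [3, Theorem 2])** *There is an absolute constant $\delta_0>0$ with the following property. Let $\mu\propto e^{\Psi}$ on $\{\pm1\}^m$. Suppose that the Hessian of the multilinear extension of $\Psi$ has norm at most $\delta_0$ at every point of $\{\pm1\}^m$. Then every function $f$ satisfies $\mathrm{Var}_\mu f\le\sum_iE_\mu(f(w)-f(w^{(i)}))^2$, where $w^{(i)}$ is $w$ with coordinate $i$ flipped.*

**Theorem 5 (Bandeira and van Handel [5])** *Let $G$ be a graph on $n$ nodes with maximum degree $d$. The symmetric matrix with independent standard Gaussian entries on the edges of $G$, and zeros elsewhere, has expected norm $O(\sqrt d+\sqrt{\log n})$.*

Throughout, $\alpha=\lambda^{-c_0}$ for a large absolute constant $c_0$. The constant $c$ is chosen afterwards and is much larger. The letter $C$ denotes quantities that are at most $\exp(\lambda^{O(1)})$, where the exponent may depend on $c_0$ but not on $c$. Since $\lambda^c\le L\le\log n$, the number $n$ is large and $1/\alpha\le\log n$.

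### 4.1 Gaussian entries and independent labels

For each unordered pair of distinct nodes let
$$Y_{ij}=\theta(x)_{ij}+W_{ij},\qquad\theta(x)_{ij}=\epsilon x_ix_j,$$
where the $W_{ij}$ are independent standard Gaussians. Choose $\epsilon>0$ and a threshold so that $Y_{ij}$ exceeds the threshold with probability $p$ if $x_i=x_j$, and with probability $r$ otherwise. The graph is then an entrywise function of $Y$. The normal density exceeds $0.3$ between its quartiles, so $\epsilon\le2(p-r)$ and $\epsilon^2n\le\lambda$.

For a set $V$ of pairs, $Y_V$ denotes the entries in $V$. We identify it with the symmetric matrix that is zero outside $V$. Inner products such as $\langle\theta(x),Y_V\rangle$ are sums over unordered pairs, and $|\cdot|$ is the corresponding norm.

**Theorem 6** *Under the hypotheses of Theorem 1, but with $x$ uniform on $\{\pm1\}^n$, we have $E\langle x,\hat x\rangle^2\le2^{-L/3}n^2$.*

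**Claim 7** *Theorem 6 implies Theorem 1.*

**Proof** Condition a uniform $x$ on the event that $j=|\sum_ix_i|/2$ is at most $e^{-2\lambda}\sqrt n$. This event has probability $\Omega(e^{-2\lambda})$. Obtain $x'$ by flipping $j$ random coordinates that have the majority sign. By symmetry, $x'$ is a uniform bisection.

Given $x$, let $P$ be the law of $Y$ with labels $x$, and let $P'$ be its law with the random labels $x'$. Let $x''$ be an independent copy of $x'$ given $x$, and let $k$ be the number of coordinates flipped in both. Then
$$\int\Big(\frac{dP'}{dP}\Big)^2dP=E\exp\langle\theta(x')-\theta(x),\theta(x'')-\theta(x)\rangle=E\exp\big(\epsilon^2(4nk+8(j-k)^2-4j^2)\big).$$
The exponent is at most $4\lambda k+4\lambda j^2/n$. Since $k$ is hypergeometric with mean at most $2j^2/n$, we have $Ee^{4\lambda k}\le\exp(2j^2e^{4\lambda}/n)\le e^2$. So the integral is $O(1)$.

If $|\langle x',\hat x\rangle|>2^{-L/20}n$, then $|\langle x,\hat x\rangle|>2^{-L/20}n/2$. By Theorem 6 and Markov's inequality, the latter event has probability $O(e^{2\lambda})2^{L/10-L/3}$ under $P$, averaged over the conditioned $x$. By the Cauchy–Schwarz inequality, its probability under $P'$ is $O(e^\lambda)2^{-7L/60}\le2^{-L/20}$. □

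From now on $x$ is uniform on $\{\pm1\}^n$, and the random string of the algorithm is fixed.

### 4.2 Phases, views and atoms

Let
$$\beta=\alpha^{16}/8,\qquad D=\big\lceil\lambda^{-c/2}\sqrt{L/\log L}\,\big\rceil.$$
Divide the computation into $D$ *phases*, each consisting of $D$ *stages* of at most $\beta n^2/D$ probes. This accommodates all $T$ probes.

Let $R_s$ be the set of pairs read in stage $s$. The *trace* $\Pi_t$ lists, for each stage $s$ of the first $t$ phases, the set $R_s$ and the state at the end of the stage. It takes at most $2^\Lambda$ values, where $\Lambda=D^2S+A\ge n$.

Fix a possible value $\pi$ of $\Pi_t$. Say that stage $s$ is *consistent* with $\pi$ if, when started from the state recorded in $\pi$, it reads the recorded set $R_s$ and ends in the recorded state. We use the following observation repeatedly.

$(*)$ *The event $\Pi_t=\pi$ occurs exactly when all stages of the first $t$ phases are consistent with $\pi$. The consistency of stage $s$ depends only on $Y_{R_s}$.*

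The *pattern* of a pair after phase $t$ is the set of stages that have read it so far. The pair is *heavy* if its pattern has more than $D$ stages. At most $\beta n^2$ pairs are heavy.

**Views.** Let $\tau$ be a set of at most $2D$ stages from the first $t$ phases. Take all pairs that are read in phase $t$, or read in a stage of $\tau$, or heavy after phase $t$. There are at most $4\beta n^2$ of them. Let $H$ be the set of nodes that lie in more than $\alpha^8n$ of these pairs, so that $|H|\le\alpha^8n$. The *view* $V(t,\tau)$ consists of these pairs together with all pairs that meet $H$. It is a function of $\Pi_t$.

**Atoms.** Fix a partition of the nodes into at most $2\alpha^{-8}$ blocks, each with at most $\alpha^8n$ nodes. Two pairs outside $V(t,\tau)$ are in the same *atom* of this view if they have the same pattern and join the same two blocks. We index atoms by pattern and blocks, allowing empty atoms. The number $J$ of indices satisfies
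$$\log J=O(D\log(D+1)+\log(1/\alpha)).\tag{1}$$
No atom is read in phase $t$. An atom with a nonempty pattern $\tau'$ is contained in $V(t-1,\tau')$.

**Progress.** For a set $V$ of pairs, let
$$\mu_V(x)\propto\exp\langle\theta(x),Y_V\rangle.$$
If $V$ were fixed in advance, this would be the law of $x$ given $Y_V$. Let $\nu_{t,\tau}$ be the true law of $x$ given $\Pi_t$ and $Y_{V(t,\tau)}$. Our measure of progress is
$$K_t=\max_\tau E\,\mathrm{KL}(\nu_{t,\tau}\,\|\,\mu_{V(t,\tau)}),\qquad K_0=0.$$

### 4.3 A view by itself

A view may contain whole rows, so $\epsilon Y_V$ need not have small norm. It does have the following structure. Call a symmetric matrix $M$ *tame* if there is a set $H$ of at most $\alpha^8n$ nodes, with complement $F$, such that
$$M=\begin{pmatrix}0&B\\B^{\top}&0\end{pmatrix}+M',$$
where $B$ is an $H\times F$ matrix and

(i) $\|BB^{\top}-\epsilon^2nI\|\le\alpha$;

(ii) any $\alpha^2n$ or fewer columns of $B$ form a matrix of squared norm at most $\alpha$;

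(iii) $\|M'\|\le\alpha^3$.

**Claim 8** *With probability at least $1-\exp(-\alpha^8n)$, the matrix $\epsilon Y_V$ is tame with $\|M'\|\le\alpha^3/2$ for every view $V$, and $\|\epsilon Y_a\|\le\alpha^3/4$ for every atom $a$.*

**Proof** Take $H$ from the definition of the view, and let $B=\epsilon W_{H\times F}$. Except with probability $2e^{-y^2/2}$, a $k\times m$ Gaussian matrix with $k\le m$ has all its singular values within $\sqrt k+y$ of $\sqrt m$. Taking $y=\alpha^{7/2}\sqrt n$, with a union bound over all possible sets $H$, gives (i). Taking $y=\alpha^{3/4}\sqrt n$, with a union bound over $H$ and the set of columns, gives (ii).

The matrix $M'$ is the sum of $\epsilon\theta(x)_V$ and $\epsilon W_G$, where $G$ consists of the pairs of $V$ that lie inside $H$ or inside $F$. The first term has Frobenius norm at most $2\lambda\alpha^4$. Likewise $\|\epsilon\theta(x)_a\|\le\lambda\alpha^8$.

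The graph $G$ and every atom have maximum degree at most $\alpha^8n$. By Theorem 5 and Gaussian concentration, any fixed graph $G$ of maximum degree at most $2\alpha^8n$ satisfies
$$\mathrm{Prob}\big[\|W_G\|>\alpha^{7/2}\sqrt n\big]\le\exp(-\alpha^7n/16).\tag{2}$$
The graphs in question are determined by the probe sequence, $t$, $\tau$ and the index of the atom. There are at most $2^An^{O(1)}\le\exp(\alpha^8n)$ of them. A union bound completes the proof. □

Every quantity that we bound below has second moment $n^{O(1)}$. For example, $\mathrm{KL}(\nu\|\mu_V)\le n+2\epsilon\sum|Y_{ij}|$ for every $\nu$. Events as unlikely as the failure of Claim 8 therefore contribute $O(1)$ to all expectations.

For a tame $M$, a number $u\in[0,1]$ and a vector $h$, define a measure on $\{\pm1\}^n$ by
$$\mu_{u,h}(x)\propto\exp\big(ux^{\top}Mx/2+\langle h,x\rangle\big).$$
If $M=\epsilon Y_V$, then $\mu_{1,0}=\mu_V$.

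**Lemma 9** *If $\|h_F\|\le\alpha\sqrt n/8$, then under $\mu_{u,h}$ every vector $b$ satisfies*
$$\ln E\exp\langle b,x-Ex\rangle\le16\|b\|^2/\alpha.$$

**Proof** *Step 1. If $M'=0$ and $\|h_F\|\le\alpha\sqrt n/2$, then $\mathrm{Cov}(x)\preceq O(\lambda)I$.*

Absorb $u$ into $B$. Then $BB^{\top}$ is still within $\alpha$ of a multiple of the identity, $\|B\|^2\le2\lambda$, and (ii) still holds. Let $B^{(2)}$ be the entrywise square of $B$. Its row sums are at most $2\lambda$, and by (ii) its column sums are at most $\alpha$. Hence $\|B^{(2)}\|\le\sqrt{2\lambda\alpha}$.

Write $w=x_H$ and $y=h_F+B^{\top}w$. Given $w$, the labels in $F$ are independent with means $\tanh y_v$. The law of $w$ is proportional to $e^{\Psi}$, where $\Psi(w)=\langle h_H,w\rangle+\sum_v\ln\cosh y_v$. For $i\ne j$, the $(i,j)$ entry of the Hessian in Theorem 4 is the average, over $(w_i',w_j')\in[-1,1]^2$, of
$$\sum_vB_{iv}B_{jv}\,\mathrm{sech}^2\big(y_v+B_{iv}(w_i'-w_i)+B_{jv}(w_j'-w_j)\big).$$

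Now $\mathrm{sech}^2y=Ee^{\mathrm i\xi y}$, where $\xi$ has density $\xi/(2\sinh(\pi\xi/2))$. So the Hessian is the off-diagonal part of
$$E\big[B^\xi\,\mathrm{diag}(e^{\mathrm i\xi y_v})\,(B^\xi)^{\top}\big],$$
where $B^\xi_{iv}$ is $B_{iv}$ times the average of $\exp(\mathrm i\xi B_{iv}(w_i'-w_i))$. The entries of $B^\xi-B$ are bounded in modulus by those of $2|\xi|B^{(2)}$. Therefore the displayed matrix is within $O(\lambda\sqrt\alpha)$ of
$$B\,\mathrm{diag}(\mathrm{sech}^2y_v)B^{\top}=BB^{\top}-B\,\mathrm{diag}(\tanh^2y_v)B^{\top}.$$

The numbers $\tanh^2y_v$ lie in $[0,1]$, and their sum is at most $\|y\|^2\le\lfloor\alpha^2n\rfloor$. They are thus a convex combination of indicators of sets of size at most $\alpha^2n$. By (ii), the last term has norm at most $\alpha$. It follows that the Hessian has norm $O(\lambda\sqrt\alpha)\le\delta_0$, and Theorem 4 applies.

For a unit vector $b$, let $f(w)=\langle b_H,w\rangle+\sum_vb_v\tanh y_v$. By Taylor's theorem,
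$$f(w)-f(w^{(i)})=2w_i\Big(b_i+\sum_vB_{iv}b_v\,\mathrm{sech}^2y_v\Big)+O\Big(\sum_vB_{iv}^2|b_v|\Big).$$
The squares of these differences sum to $O(\lambda)$. Hence $\mathrm{Var}\langle b,x\rangle\le1+\mathrm{Var}f=O(\lambda)$.

*Step 2. For general $M'$, if $\|h_F\|\le\alpha\sqrt n/4$, then $\mathrm{Cov}(x)\preceq O(\lambda)I$.*

Let $Q=uM'+2\alpha^3I$, so that $\alpha^3I\preceq Q\preceq3\alpha^3I$. Let $\psi=Qx+Q^{1/2}N$, where $N$ is an independent standard Gaussian vector. Given $\psi$, the law of $x$ is of the kind in Step 1, with field $h+\psi$. Except with probability $e^{-n}$, $\psi$ lies in the ball of radius $\alpha\sqrt n/4$.

On this ball, the negative logarithm of the density of $\psi$ has Hessian
$$Q^{-1}-\mathrm{Cov}(x\mid\psi)\succeq I/(6\alpha^3).$$
Also the map $\psi\mapsto E[x\mid\psi]$ is $O(\lambda)$-Lipschitz there, since its derivative is $\mathrm{Cov}(x\mid\psi)$. Apply the Brascamp–Lieb variance inequality [8] to $\psi$ conditioned on the ball. It bounds the covariance of $x$ under this conditioning by $O(\lambda)+O(\alpha^3\lambda^2)=O(\lambda)$. The complement of the ball adds $O(ne^{-n})$.

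*Step 3.* If $\|b\|\le\alpha\sqrt n/8$, then Step 2 applies to every field between $h$ and $h+b$. Integrating twice bounds the left side in the lemma by $O(\lambda)\|b\|^2$. For larger $b$, the left side is at most $2\|b\|\sqrt n\le16\|b\|^2/\alpha$. □

We record two consequences. Both use the inequality $E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln E_\mu e^f$, valid for all $\nu$. Taking $f$ linear, for $\mu=\mu_{u,h}$ as in Lemma 9 we get
$$\|E_\nu x-E_\mu x\|^2\le(64/\alpha)\,\mathrm{KL}(\nu\|\mu).\tag{3}$$

Next let $\mu=\mu_{1,0}$, which has mean zero, and let $Q$ be nonzero and positive semidefinite. Put $f(x)=\alpha x^{\top}Qx/(128\|Q\|)$. Write $e^f$ as the average of $e^{\langle b,x\rangle}$ over a centered Gaussian $b$ with covariance $\alpha Q/(64\|Q\|)$. Lemma 9 then gives
$$E_\mu e^f\le\det\big(I-Q/(2\|Q\|)\big)^{-1/2}\le\exp(\mathrm{tr}\,Q/\|Q\|).$$
Hence
$$E_\nu\,x^{\top}Qx\le(128/\alpha)\big(\|Q\|\,\mathrm{KL}(\nu\|\mu)+\mathrm{tr}\,Q\big).\tag{4}$$

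The next lemma reduces our measure of progress to statements about one node at a time. We write $x_{-v}$ for the labels of all nodes other than $v$.

**Lemma 10** *Let $M$ be tame and $\mu=\mu_{1,0}$. Every probability measure $\nu$ on $\{\pm1\}^n$ satisfies*
$$\mathrm{KL}(\nu\|\mu)\le C\Big(1+\sum_vE_\nu\,\mathrm{KL}\big(\nu(x_v\mid x_{-v})\,\|\,\mu(x_v\mid x_{-v})\big)\Big).$$

**Proof** Obtain $\Gamma$ from $M$ by adding $\alpha^3+2\lambda\alpha^{-3}$ to the diagonal entries in $H$, and $2\alpha^3$ to those in $F$. By (iii) and $\|B\|^2\le2\lambda$, the matrix $\Gamma$ is positive semidefinite. Its norm is $\lambda^{O(1)}$.

Draw $x$ from $\nu$, and observe $Z_u=u\Gamma^{1/2}x+N_u$ for $0\le u\le1$, where $N_u$ is a standard Brownian motion. Let $\nu_u$ and $\mu_u$ be the posteriors at time $u$ computed from the priors $\nu$ and $\mu$. Then $\mu_u=\mu_{1-u,h}$ with $h=\Gamma^{1/2}Z_u$.

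Given $x$, the vector $h_F$ is Gaussian. Its mean has norm at most $4\alpha^3\sqrt n$, and its covariance is at most $3\alpha^3I$. So for each $u$, inequality (3) applies to $\mu_u$ except with probability $e^{-n}$.

Let $k(u)=E\,\mathrm{KL}(\nu_u\|\mu_u)$. By the chain rule, $k(0)-k(u)$ is the relative entropy between the laws of the observed path under the two priors. Girsanov's formula and (3) give
$$-k'(u)=\tfrac12E\big\|\Gamma^{1/2}(E_{\nu_u}x-E_{\mu_u}x)\big\|^2\le\lambda^{O(1)}k(u)+1.$$
Hence $k(0)\le C(1+k(1))$.

The measure $\mu_1$ is a product measure. By tensorization of entropy,
$$k(1)\le\sum_vE\,\mathrm{KL}\big(\nu_1(x_v\mid x_{-v})\,\|\,\mu_1(x_v\mid x_{-v})\big).$$
By the chain rule, applied with $x_{-v}$ fixed, each term is at most the corresponding term for $\nu$ and $\mu$. □

### 4.4 One atom

The following lemma is the center of the proof. The trace may place about $\Lambda$ bits of constraints on an atom, far more than the $n$ bits in $x$. We show that these constraints barely affect the product of the atom's noise with $x$.

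**Lemma 11** *Let $a$ be the atom of $V(t,\tau)$ with a given index. Let $\mathcal F_a$ consist of $\Pi_t$, $x$ and all entries of $Y$ outside $a$. Let $W'$ be a copy of $W$ that is independent of everything else. Then*
$$E\,\mathcal W_2\big(\mathrm{law}(\epsilon W_ax\mid\mathcal F_a),\ \mathrm{law}(\epsilon W'_ax\mid\mathcal F_a)\big)^2\le C\big(K_{t-1}+A+\sqrt\Lambda\big).$$

**Proof** Let $\tau'$ be the pattern of $a$. If $\tau'$ is empty, the two laws are equal by $(*)$. Otherwise let $V'=V(t-1,\tau')$. Write $z=Y_a$, and restrict $\theta(x)$ to $a$.

*The constraint is known to an earlier observer.* Let $\mathcal R$ be the list of the sets $R_s$ of phase $t$. The atom $a$ is determined by $\Pi_{t-1}$ and $\mathcal R$. Put
$$\mathcal L=(\Pi_{t-1},\ \mathcal R,\ Y_{V'\setminus a}).$$

Only the stages in $\tau'$ read pairs of $a$. By $(*)$, the law of $z$ given $\mathcal F_a$ is therefore the Gaussian $\mathcal N(\theta(x),I)$ conditioned on the consistency of these stages. They read only pairs in $V'$, so the set of consistent $z$ is determined by $\mathcal L$. Since $(\mathcal L,x)$ is a function of $\mathcal F_a$, it follows that
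$$\mathrm{law}(z\mid\mathcal F_a)=\mathrm{law}(z\mid\mathcal L,x).\tag{5}$$

Let $\nu'$ be the law of $x$ given $(\mathcal L,z)$, that is, given $(\Pi_{t-1},\mathcal R,Y_{V'})$. The list $\mathcal R$ takes at most $2^A$ values, so
$$E\,\mathrm{KL}(\nu'\|\mu_{V'})=E\,\mathrm{KL}(\nu_{t-1,\tau'}\|\mu_{V'})+I(x;\mathcal R\mid\Pi_{t-1},Y_{V'})\le K_{t-1}+A.\tag{6}$$

*The constraint has small entropy.* For a fixed trace $\pi$, let $P_\pi$ be the probability of $\Pi_t=\pi$ given $x$ and the entries outside the corresponding atom. On the event $\Pi_t=\pi$, the law of $W_a$ given $\mathcal F_a$ has relative entropy $\ln(1/P_\pi)$ from the standard Gaussian. By concavity, the expected relative entropy is
$$\sum_\pi E\big[P_\pi\ln(1/P_\pi)\big]\le\sum_\pi EP_\pi\,\ln(1/EP_\pi)\le\Lambda.\tag{7}$$

*Removing the constraint.* Given $\mathcal L$, consider a reference experiment. In it, labels $x'$ are drawn from $\mu_{V'\setminus a}$, and then $z_0$ is drawn from $\mathcal N(\theta(x'),I)$ with no constraint. Let $\rho_0$ be the law of $z_0$. Since $|\theta(x')|$ does not depend on $x'$, the law of $x'$ given $z_0$ is
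$$\mu^{z_0}(x')=\mu_{V'\setminus a}(x')\exp\big(\langle\theta(x'),z_0\rangle-\Phi(z_0)\big),$$
where the normalizing function $\Phi$ is convex. Note that $\mu^z=\mu_{V'}$.

Return to the real experiment. Given $\mathcal L$, couple $z$ to a variable $z_0$ with law $\rho_0$, optimally for $\mathcal W_2$. Generate $z_0$ from $(\mathcal L,z)$ and independent randomness. The law of $x$ given $(\mathcal L,z,z_0)$ is then still $\nu'$.

Let $\Delta=z-z_0$. We compare both $\mathrm{law}(z\mid\mathcal L)$ and $\rho_0$ with the standard Gaussian. By (7), convexity of relative entropy, Theorem 3 and the bound $|\theta(x)|^2\le\lambda n$, we obtain $E|\Delta|^2=O(\lambda\Lambda)$.

By Claim 8, and by (2) applied to the noise in $z_0$, the following hold outside an event of probability $2\exp(-\alpha^8n)$. First, $\|\epsilon\Delta\|\le\alpha^3/2$. Second, both $\epsilon Y_{V'}$ and $\epsilon(Y_{V'}-\Delta)$ are tame. These properties are determined by $(\mathcal L,z,z_0)$. When they hold, (4) applies to both $\mu^z$ and $\mu^{z_0}$.

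Let $Q=\epsilon(\Delta^2)^{1/2}$, where $\Delta$ is regarded as a matrix. When the properties hold, $\|Q\|\le1$, and so
$$|\langle\theta(x),\Delta\rangle|\le x^{\top}Qx\qquad\text{and}\qquad\|\epsilon\Delta x\|^2\le x^{\top}Qx.$$
Moreover $\mathrm{tr}\,Q\le\epsilon\sqrt{2n}\,|\Delta|$, which has expectation $O(\lambda\sqrt\Lambda)$. Write $K'=K_{t-1}+A+\sqrt\Lambda$. By (4) and (6),
$$E|\langle\theta(x),\Delta\rangle|+E|\langle E_{\mu^{z_0}}\theta,\Delta\rangle|+E\|\epsilon\Delta x\|^2\le CK'.\tag{8}$$

*What remains is almost fresh noise.* Convexity of $\Phi$ gives $\Phi(z)\ge\Phi(z_0)+\langle E_{\mu^{z_0}}\theta,\Delta\rangle$. Hence, by (6) and (8),
$$E\,\mathrm{KL}(\nu'\|\mu^{z_0})=E\,\mathrm{KL}(\nu'\|\mu^z)+E\big[\langle\theta(x),\Delta\rangle-\Phi(z)+\Phi(z_0)\big]\le CK'.$$

Given $\mathcal L$, compare the real pair $(x,z_0)$ with the reference pair $(x',z_0)$. Their second coordinates have the same law. By the chain rule and convexity, the expected relative entropy between the laws of the two pairs is at most $CK'$. Now apply the chain rule in the other order, conditioning on the labels first. This gives
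$$E\,\mathrm{KL}\big(\mathrm{law}(z_0-\theta(x)\mid\mathcal L,x)\ \|\ \mathcal N(0,I)\big)\le CK'.$$

By Theorem 3 we can couple $z_0-\theta(x)$ to an array $U$ that is standard Gaussian given $(\mathcal L,x)$, with $E|z_0-\theta(x)-U|^2\le CK'$. Finally,
$$\epsilon W_ax-\epsilon Ux=\epsilon\Delta x+\epsilon\big(z_0-\theta(x)-U\big)x.$$
The first term is bounded by (8). The second has squared norm at most $2\lambda|z_0-\theta(x)-U|^2$. Together with (5), this proves the lemma. □

### 4.5 One phase

We need an elementary fact about a single label. It says that an event which leaves the noise nearly Gaussian says little about the label, whatever the prior.

**Claim 12** *Let $\sigma\in\{\pm1\}$ have a prior $m$ of full support. Given $\sigma$, let $\xi$ have law $\gamma_\sigma=\mathcal N(\sigma s^2,s^2)$, where $0<s^2\le\lambda$. Condition on an event of positive probability whose probability given $(\sigma,\xi)$ is a function $f(\xi)$ of $\xi$ alone. Let $q$ be the resulting law of $\sigma$, let $\rho_\sigma$ be the resulting law of $\xi$ given $\sigma$, and let $d_\sigma=\mathcal W_1(\rho_\sigma,\gamma_\sigma)$. Then*
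$$\mathrm{KL}(q\|m)\le C(q_+d_+^2+q_-d_-^2).$$

**Proof** Let $g_\sigma=\int f\,d\gamma_\sigma$. By symmetry, assume that $\eta=\ln(g_+/g_-)\ge0$. A direct calculation gives
$$\mathrm{KL}(q\|m)=\ln(q_++q_-e^\eta)-q_-\eta.$$
This is at most $q_+\eta$. It is also the logarithmic moment generating function of a centered Bernoulli variable. By Bennett's bound, it is at most $q_+q_-(e^\eta-1-\eta)\le q_+q_-(e^\eta-1)^2/2$.

Let $\phi(\xi)=1/(1+e^{2\xi})$, which is $\frac12$-Lipschitz. Put $\kappa=\int\phi\,d\gamma_+$, so that $\kappa\ge e^{-2\lambda}/4$. The numbers $b_\sigma=\int\phi(\sigma\xi)\,d\rho_\sigma$ satisfy $|b_\sigma-\kappa|\le d_\sigma/2$. Since $d\gamma_+/d\gamma_-=e^{2\xi}$, they also satisfy $g_+b_+=g_-b_-$.

If $d_+<\kappa$, then $e^\eta-1=(b_--b_+)/b_+\le(d_++d_-)/\kappa$. The second bound on $\mathrm{KL}(q\|m)$ gives the claim.

If $d_+\ge\kappa$, apply Jensen's inequality to $e^{-\eta}=\int e^{-2\xi}d\rho_+$. This gives $\eta\le2\lambda+2d_+\le Cd_+^2$, and the first bound gives the claim. □

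**Theorem 13** *For $1\le t\le D$, we have $K_t\le CJ^2\big(K_{t-1}+A+\sqrt\Lambda\big)$.*

**Proof** Fix $\tau$, and let $V=V(t,\tau)$ and $\nu=\nu_{t,\tau}$. Let $\mathcal F$ consist of $\Pi_t$, $x$ and $Y_V$. For a node $v$, the noise in the evidence about $x_v$ from outside the view is
$$\zeta_v=\epsilon\sum_{j\ne v:\ \{v,j\}\notin V}W_{vj}x_j=\sum_a(\epsilon W_ax)_v.$$
Let $s_v^2\le\lambda$ be $\epsilon^2$ times the number of terms in the first sum. Put
$$d_v=\mathcal W_1\big(\mathrm{law}(\zeta_v\mid\mathcal F),\ \mathcal N(0,s_v^2)\big).$$

Let $d_{a,v}$ be the $\mathcal W_1$ distance between the $v$th marginals of the two laws in Lemma 11. Then $\sum_vd_{a,v}^2$ is at most the squared $\mathcal W_2$ distance in that lemma.

Replace the terms $(\epsilon W_ax)_v$ of $\zeta_v$ by $(\epsilon W_a'x)_v$, one atom at a time. When $a$ is replaced, condition on $\mathcal F_a$ and on the entries of $W'$ outside $a$. This fixes all other terms, and $\mathcal F_a$ determines $\mathcal F$. So the replacement changes the expectation, given $\mathcal F$, of any 1-Lipschitz function of the sum by at most $E[d_{a,v}\mid\mathcal F]$. Therefore $d_v\le\sum_aE[d_{a,v}\mid\mathcal F]$. By the Cauchy–Schwarz inequality and Lemma 11,
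$$\sum_vEd_v^2\le J\sum_a\sum_vEd_{a,v}^2\le CJ^2\big(K_{t-1}+A+\sqrt\Lambda\big).\tag{9}$$

Now fix a trace $\pi$, and hence the set $V$. Fix also $Y_V$ and $x_{-v}$. Before we condition on $\Pi_t=\pi$, the label $x_v$ has law $\mu_V(x_v\mid x_{-v})$. The statistic
$$\xi=\epsilon\sum_{j\ne v:\ \{v,j\}\notin V}Y_{vj}x_j=s_v^2x_v+\zeta_v$$
is sufficient for $x_v$ among the entries outside $V$. So the probability of $\Pi_t=\pi$ given $(x_v,\xi)$ depends only on $\xi$, and Claim 12 applies. Averaging, we obtain
$$E\,\mathrm{KL}\big(\nu(x_v\mid x_{-v})\,\|\,\mu_V(x_v\mid x_{-v})\big)\le C\,Ed_v^2.$$
(When $s_v=0$, the two conditional laws are equal.) The theorem follows from Claim 8, Lemma 10 and (9). □

**Proof of Theorem 6:** Iterating Theorem 13 gives $K_D\le(2CJ^2)^D(A+\sqrt\Lambda)$. By the definition of $L$, we have $A+\sqrt\Lambda\le3D\,2^{-L/2}n$. By (1),
$$\log(2CJ^2)^D=O(D^2\log(D+1))+D\lambda^{O(1)}.$$
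This is at most $L/10$ when $c$ is large. If $D=1$, this follows from $L\ge\lambda^c$. Otherwise it follows from $D\le2\lambda^{-c/2}\sqrt{L/\log L}$.

The output $\hat x$ is a function of $\Pi_D$. Apply (4) with $\nu=\nu_{D,\emptyset}$ and $Q=\hat x\hat x^{\top}/n$. This gives
$$E\langle x,\hat x\rangle^2\le Cn(K_D+1)\le2^{-L/3}n^2.\qquad\square$$

By Claim 7, this completes the proof of Theorem 1.

## 5 Adaptive Batches

### 5.1 Motivation

A partitioning heuristic may use what it has learned to decide which nodes to examine next. For instance, it may begin each sweep by sorting the nodes by their current gains. That takes about $n\log n$ address bits, which Theorem 1 does not allow. We show that such choices do not give linear time either, if they are made only a bounded number of times.

### 5.2 Result

A *batch algorithm* proceeds as follows. At the start of a batch it chooses a sequence of at most $n$ nodes, with repetitions allowed. The sequence is an arbitrary function of the current state and the random string, and it is remembered free of charge. The algorithm then reads the rows of the adjacency matrix for these nodes, in the chosen order, using $S$ bits of memory as before. Thus a pair can be read from either of its ends.

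**Theorem 14** *Let $p$, $r$ and $\lambda$ be as in Theorem 1, let $S\ge n$, and let $L=\log(n^2/S)\ge\lambda^c$. The conclusion of Theorem 1 holds for every batch algorithm with $S$ bits of memory and at most $\lambda^{-c}\sqrt{L/\log L}$ batches.*

### 5.3 Analysis

We keep $\beta$ and $D$, and modify the definitions of Section 4.2. A stage now reads at most $\beta n/D$ rows, and a phase still has $D$ stages. Each batch is divided into $\lceil2/\beta\rceil$ phases, so $D$ phases suffice.

The pattern of a node is the set of stages that have read its row. A node is heavy if its pattern has more than $D$ stages. At most $\beta n$ nodes are heavy.

Let $H$ consist of the heavy nodes and the nodes whose rows are read in phase $t$ or in a stage of $\tau$. Then $|H|\le4\beta n\le\alpha^8n$. The view $V(t,\tau)$ is the set of all pairs that meet $H$.

Group the nodes outside $H$ by pattern and block. An atom is the set of pairs between two given groups, or inside one group. All pairs of an atom are read by the same stages, namely those in the two node patterns. There are at most $2D$ such stages, and none is in phase $t$. So an atom with nonempty pattern $\tau'$ lies in $V(t-1,\tau')$, as before. The number of atoms still satisfies (1).

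The bound on address bits was used in three places, which we now check.

1. *The number of traces.* The sets $R_s$ are determined by the recorded states. So we may take $\Lambda=D^2S$.

2. *Inequality (6).* The sets read in phase $t$ are determined by the state at the start of the current batch, and hence by $\Pi_{t-1}$. So the mutual information in (6) is zero.

3. *Claim 8.* Properties (i) and (ii) were proved for all possible sets $H$ at once. Apply (2) to the complete graph on each set of at most $2\alpha^8n$ nodes. There are $\exp(O(\alpha^8n\log(1/\alpha)))$ such sets, so a union bound shows that all these principal submatrices of $W$ have norm at most $\alpha^{7/2}\sqrt n$. The noise in $M'$ comes from one of these submatrices. The noise in an atom is either one of them or a symmetric pair of off-diagonal blocks of one of them. In both cases the same norm bound holds.

The rest of Section 4 applies without change, with $A=0$. This proves Theorem 14. □

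## 6 Future Work

We expect that the right bound in Corollary 2(a) is $n^2\log n$, which would match the power method. Our loss comes from the factor $J^2$ in (9), where the effects of different atoms are added in the worst possible way.

Removing the restriction on address bits altogether would also give a new lower bound for data structures. Suppose that an $m\times m$ Boolean matrix could be stored with $m^{2-\delta}$ extra bits, so that its product with any vector could be computed with $O(m^2/\log m)$ probes. Cut the adjacency matrix into blocks with $m=\sqrt n$. One scan would compute all the extra bits. The power method would then need only $O(n^2)$ probes and $n^{2-\Omega(1)}$ bits of memory. The lower bounds that we know for structures of this kind, such as those of [10], say only that the product of extra bits and probes is at least about $m^3$.

A more approachable case may be that of algorithms which choose each adjacency list adaptively, as the Kernighan–Lin heuristic does. It would also be useful to treat sparse graphs, and the problem of deciding whether a partition has been planted at all.
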